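# Low-Rank Bandits with Arbitrary Context Sequences via Online Containers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with $m$ contexts, $n$ arms and an unknown reward matrix of rank at most $r$. For i.i.d., nearly uniform contexts and an incoherent, well-conditioned, nearly square matrix, Jedra, Réveillard, Stojanovic and Proutiere (2024) obtained regret $\widetilde O(r^{5/4}(m+n)^{3/4}\sqrt T)$. We give an algorithm with regret

$$\widetilde O\Big(\sqrt{\min\{\,r^3(m+n),\ rm+r^4n^2\,\}\;T}\Big)$$

for every bounded matrix of rank at most $r$ and **every fixed sequence of contexts**. The rate $\sqrt{(m+n)T}$, which is optimal for fixed rank, therefore needs no stochastic assumption on the contexts. When $m\ge r^3n^2$, the bound becomes $\widetilde O(\sqrt{rmT})$ and is also optimal in the rank. The algorithm repeatedly discards half of the arms of a context while keeping those that beat its current choice. It learns to do so from a small family of rules, which we construct by a container argument. The algorithm is not computationally efficient.

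## 1. Introduction

Structure in a bandit problem lets the learner use an observation beyond the place where it was made. When the matrix of mean rewards has low rank, what is learned about some users should reduce the cost of serving the others. Without such sharing, $m$ contexts and $n$ arms cost regret of order $\sqrt{mnT}$.

Jedra et al. (2024) showed that sharing is possible when contexts are drawn i.i.d. from a distribution $\rho$. Their regret bound is

$$\widetilde O\Big(L\mu^2\kappa^2r^{5/4}\,\frac{(m+n)^{3/4}(mn)^{1/4}}{\sqrt{m\rho_{\min}\,(m\wedge n)}}\,\sqrt T\Big).\tag{1}$$

Here $L$ bounds the means and the noise level, and $\mu$ and $\kappa$ are the incoherence and the condition number. They asked whether $\widetilde O(\sqrt{\mathrm{poly}(r)(m+n)T})$ is attainable.

Their algorithm first explores on all contexts, so it needs every context to appear early. This fails when users arrive one after another, come in bursts, or change over time. We answer their question for arbitrary orders of arrival. Our contributions are the following.

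*(a) Online filtering.* Rows of a low-rank matrix arrive one at a time, each with a set of arms and a threshold that few of these arms exceed. We show how to halve most of the sets while rarely discarding an arm that is well above the threshold (Theorem 4.1).

*(b) A reduction from regret to filtering.* We use filtering to improve the current arm of each context, without ever making one context wait for another (Proposition 5.1).

*(c) Regret minimization.* We obtain regret $\widetilde O(Lr^{3/2}\sqrt{(m+n)T})$ for every context sequence (Theorem 6.1). Up to logarithms, this improves (1) by at least $((m+n)/r)^{1/4}$ on every instance. The same theorem gives $\widetilde O(L\sqrt{rmT}+Lr^2n\sqrt T)$. Its first term is unavoidable even when the row space of the matrix is known.

**Notation.** We write $x_+=\max(x,0)$ and $\|x\|_A^2=x^\top Ax$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $\widetilde O(\cdot)$ also hides powers of $\log(2mnT)$. Powers of two may have negative exponents.

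## 2. Related Work

**Contextual low-rank bandits.** The closest work is Jedra et al. (2024). Lee et al. (2023) studied matrices with only $r$ distinct rows and proved regret $\widetilde O(\sqrt{r^3(m+n)T})$. Lu and Zhang (2026) improved this to the optimal $\widetilde O(\sqrt{r(m+n)T})$ for that class. All three papers assume i.i.d. contexts, while Jain and Pal (2022) serve every user in every round. For arbitrary sequences, the reduction to regression of Foster and Rakhlin (2020) gives $\widetilde O(\sqrt{nr(m+n)T})$, which is no better than ignoring the rank. We know of no earlier bound that benefits from low rank alone for arbitrary context sequences.

**Representation learning.** Multi-task linear bandits with a shared subspace are usually analysed under a diversity condition on the tasks (Yang et al., 2021). Duong et al. (2024) remove that condition for tasks that arrive in sequence, using ellipsoidal action sets. Sequential tasks with finitely many unstructured arms are a special case of our model.

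**Techniques.** We use several known ideas.

- Describing a superset of a sparse set by a short, greedily chosen fingerprint is the container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015).
- Our flagging rule adapts the bucket argument of Russo and Van Roy (2013), with the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011).
- The weight update is a variant of Winnow (Littlestone, 1988) with label-efficient feedback (Cesa-Bianchi et al., 2005).
- Lemma A.1 is in the spirit of Cohen et al. (2015), and the use of random subsets of arms follows Clarkson (1995).
- Stopping a measurement once an arm falls below a baseline appears in Lu and Zhang (2026).
- Kong et al. (2020) use products of independent estimates to pool weak signals across tasks. Hazan et al. (2023) study matrix completion with abstention under an average error criterion.

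## 3. Model and Learning Objective

The matrix $M\in\mathbb R^{m\times n}$ has rank at most $r$, where $1\le r\le m\wedge n$. The contexts $i_1,\dots,i_T\in[m]$ are fixed in advance and unknown to the learner. In round $t$ she sees $i_t$, chooses $j_t\in[n]$, and observes $M_{i_tj_t}+\xi_t$. The noise is i.i.d., centred and $\sigma$-subgaussian. She knows $m,n,r,T$ and a bound $L\ge\|M\|_{\max}\vee\sigma$. Her regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_jM_{i_tj}-M_{i_tj_t}\Big).$$

By conditioning, the model covers every random context process that is independent of the noise and of the learner's coins. This includes i.i.d. contexts with any unknown law.

Let $\mathcal G=[-1,1]^r\cap(rT^2)^{-1}\mathbb Z^r$.

**Lemma 3.1 (Normalization).** *Up to a factor $2L$ and an additive $O(L)$ in the regret, we may assume that the noise is $1$-subgaussian, $\|M\|_{\max}\le1$, and $M_{ij}=u_i^\top v_j$ with $u_i\in[-1,1]^r$ and $v_j\in\mathcal G$.*

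The proof is in Appendix B, and we adopt this normalization throughout.

Set $\ell=\lceil C_0\log(2mnT)\rceil$ for a large universal constant $C_0$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-c\ell}$ for a universal $c>0$. All numerical parameters below, and their inverses, are polynomial in $m,n,T,\ell$. Taking $C_0$ large therefore permits union bounds over polynomially many events. It also ensures that $|\mathcal G|\le e^{r\ell/10}$ and that every dyadic range we use has at most $\ell/10$ values.

For a finite adapted sequence of Bernoulli variables $Y_t$ with conditional means $\mu_t$, the usual exponential supermartingales give, w.h.p.,

$$\tfrac12\sum_t\mu_t-\ell\ \le\ \sum_tY_t\ \le\ 2\sum_t\mu_t+\ell.\tag{2}$$

## 4. Online Filtering

### 4.1 The Problem and the Guarantee

Fix powers of two $\tau\le1$ and $\eta_0\le1/\ell$, and put $a=r\ell^8/\eta_0^2$. Fix integers $\bar m\le4m$ and $\ell^6a\le k\le\bar n\le2n$, and a set $J$ of at most $\bar n$ arms. Define

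$$p=\frac ak,\qquad K=K(\bar n)=\frac{\ell^{21}\chi r^3\bar n}{a},\qquad \chi=\begin{cases}1&\text{if }\eta_0\le1/(r\ell^{10}),\\ \sqrt{m/r}&\text{otherwise.}\end{cases}$$

The input is a fixed sequence of at most $\bar m$ *rows*, revealed one at a time. Row $i$ is a copy of a row of $M$, and we still write its entries as $M_{ij}=u_i^\top v_j$. It comes with a threshold $c_i\in[-1,2]$ and a set $E_i\subseteq J$ of at most $k$ arms. The learner pulls arms in this row and then outputs $E_i'\subseteq E_i$.

A pull of arm $j$ has *cost* $(c_i-M_{ij})_+$. An arm of $E_i$ is *high* if $M_{ij}>c_i$, and is a *target* if $M_{ij}\ge c_i+2\tau$. Let $t_i$ be the number of high arms in $E_i$.

**Theorem 4.1 (Filtering).** *Suppose that $\bar m\ge K$ and $\sum_i(t_i-\ell)_+\le\ell^5K$. The procedure* FILTER *below satisfies the following w.h.p.*

1. *Each row uses at most $\ell^2a/\tau^2$ pulls, of total cost at most $\ell^2a/\tau$.*
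2. *At most $\bar m/2$ rows have $|E_i'|>k/2$.*
3. *At most $O(K)$ rows have a target outside $E_i'$.*

The proof is in Appendix A. The idea is as follows. Inspecting a fraction $p$ of the entries finds a lost target with probability $p$. Learning from a family $\mathcal H$ of discarding rules should thus lose targets in about $p^{-1}\log|\mathcal H|$ rows. Listing all the vectors $v_j$ would make this too large by a factor of about $k$. We construct an accurate rule that lists only $\widetilde O(r^2\bar n/k)$ vectors.

### 4.2 Measurements

To *probe* $(i,j)$, go through $\varepsilon=1,\frac12,\dots,\tau$ and average $4\ell/\varepsilon^2$ fresh pulls for each value. Stop when the average is at most $c_i-\frac32\varepsilon$, or when $\varepsilon=\tau$. The last value of $\varepsilon$ is the *scale* $\varepsilon_{ij}$. The entry is *marked* if the last average is at least $c_i+\frac32\tau$. W.h.p. every average is accurate to $\varepsilon/2$, and then

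$$M_{ij}\ge c_i-4\varepsilon_{ij},\qquad\quad \varepsilon_{ij}=\tau\ \text{ or }\ M_{ij}\le c_i-\varepsilon_{ij},\tag{3}$$

$$\text{target}\ \Longrightarrow\ \text{marked}\ \Longrightarrow\ M_{ij}\ge c_i+\tau.\tag{4}$$

An *$\eta$-measurement* of a probed entry is the average of $(\eta\varepsilon_{ij})^{-2}$ fresh pulls.

FILTER first draws a reference set $S\subseteq J$, including each arm independently with probability $p\eta_0^2$. In row $i$ it collects three kinds of data, probing each entry at most once.

- **References.** Each $j\in S\cap E_i$ is probed and receives four $\eta_0$-measurements $y^{(0)}_{ij},\dots,y^{(3)}_{ij}$.
- **Tests.** For each $\eta\in\{\eta_0,2\eta_0,\dots,1\}$, each $j\in E_i$ is *$\eta$-tested* with probability $p\eta^2$. It is then probed and receives two $\eta$-measurements $\tilde y^{(1)},\tilde y^{(2)}$.
- **Audits.** Each $j\in E_i$ is *audited* with probability $p$, and is then probed.

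All these choices are independent. The pulls in a row do not depend on data from other rows.

### 4.3 Containers

Set

$$g=\Big\lceil\frac{\bar mk}{\bar n}\Big\rceil,\qquad b=\Big\lceil\frac g{r\ell^8}\Big\rceil,\qquad F=\frac{2r^2\ell^9\bar n}k,\qquad\theta=\ell^{-4}\sqrt{r/m}.$$

For each arm $j$, split the rows with $j\in E_i$, in order of arrival, into *segments* of $g$ rows. The last segment may be shorter. A *candidate* $x=(j,e,\varepsilon,v)$ consists of an arm $j\in J$, a segment index $e\in[\bar m]$, a scale $\varepsilon$, and a guess $v\in\mathcal G$ for $v_j$.

A *hypothesis* $H$ has two parts:

- a vector $v_l^H\in\mathcal G$ for each $l\in S$;
- a *fingerprint*, which is a list of at most $F$ pairs $(x,v')$ with $x=(j,e,\varepsilon,v)$ a candidate and $v'\in\mathcal G$. Such a pair represents the vector $w=8(v'-v)/\varepsilon$.

Let $\mathcal H$ be the set of hypotheses. Each $H$ produces a *container* $B_i(H)\subseteq E_i$ in four steps. They use the references and tests up to row $i$, and no audits.

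**Prediction.** The candidate $x=(j,e,\varepsilon,v)$ is *covered* in row $i$ if

$$v=\sum_{l\in S\cap E_i:\ \varepsilon_{il}=\varepsilon}\beta_lv_l^H\qquad\text{for some }\|\beta\|_2\le1.$$

With the least-norm such $\beta$, put $\hat y^{(q)}=\sum_l\beta_ly^{(q)}_{il}$ for $q=0,\dots,3$. The candidate is *eligible* in row $i$ if the row lies in its segment, it is covered, and $\hat y^{(0)}\ge c_i-5\varepsilon$.

**Elimination.** For each $\eta$-test of arm $j$ in an eligible row, put $z^{(q)}=8(\tilde y^{(q)}-\hat y^{(q)})/\varepsilon$ for $q=1,2$. Eliminate the candidate if

- (E1) $\varepsilon_{ij}>8\varepsilon$ or $|z^{(1)}|>\ell\eta/2$; or
- (E2) the sum of $z^{(1)}z^{(2)}$ over its $\eta_0$-tests so far exceeds $r\ell\eta_0^2/\theta$.

A candidate is *live* in an eligible row if it has survived all tests up to and including that row.

**Flags.** Let $A_i=I/r+\sum ww^\top$, summed over the fingerprint pairs whose candidate is live in row $i$. Each candidate keeps $b$ matrices, called *buckets*, initially equal to $\tau^2I/(256r)$. In a row where it is live, check whether $A_i^{-1}\preceq W$ for each of its buckets $W$. If not, the candidate is *flagged* in this row, and $A_i^{-1}$ is added to the first bucket that fails.

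**Container.** Row $i$ is *crowded* if the sum defining $A_i$ has more than $r^2\ell^{16}$ terms. In that case $B_i(H)=E_i$. Otherwise, for each $j\in E_i$ and each scale $\varepsilon$, select the first live, unflagged candidate with this arm and scale, if one exists. "First" refers to a fixed order. Discard $j$ if one of its selected candidates has $\hat y^{(3)}\le c_i+\tau-\varepsilon/2$. The remaining arms form $B_i(H)$.

### 4.4 Learning a Container

FILTER gives every hypothesis initial weight $1$. In row $i$ it outputs the set $E_i'$ of arms that belong to $B_i(H)$ for at least an $\ell^{-5}$ fraction of the weight.

A *catch* is an audited, marked arm of $E_i\setminus E_i'$. After the output, FILTER doubles the weight of each $H$ whose container includes at least one catch. It then multiplies the weight of every $H$ by $\exp(-\gamma|B_i(H)|/k)$, where $\gamma=\ell^6pK/\bar m\le1$.

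## 5. Reduction to Online Filtering

Split the visits of each context into consecutive *sessions* of at most $h=\lceil T/m\rceil$ visits. There are at most $2m$ sessions, and we treat each as a separate row $i$. A session keeps an *incumbent* arm. Its *gap* is the difference between the best mean in its row and the incumbent's mean.

All sessions run the same program, advancing by one step at each visit. The program consists of *slots* of fixed length. A session that finishes its work early plays its incumbent until the slot ends. Work that does not fit is abandoned, which w.h.p. never happens.

Each call to FILTER occupies one slot and is shared by the sessions taking part in it. A session is handed to FILTER as its next row when it completes that slot.

Theorem 4.1 requires few high arms, since a few rows with many high arms could dominate the audits. We meet this requirement by introducing the arms in random order and doubling their number at each level.

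> **Algorithm 1: IMPROVE$(\alpha,\eta_0)$, for $\alpha\le1$.**
>
> Let $\tau$ be the largest power of two with $\tau\le\alpha/\ell$. Slots have length $\ell^8a/\tau^2$. Draw one uniform permutation of the arms, shared by all sessions, and let $J_s$ be its first $\min(2^s,n)$ arms. Let $\bar m_0$ be the least power of two with $\bar m_0\ge2m$.
>
> In one slot, average $4\ell/\tau^2$ pulls of the incumbent and set $c_i$ to this average plus $\tau/2$. Then, for each *level* $s=0,\dots,\lceil\log_2n\rceil$:
>
> 1. Set $E_i=J_s$, $\bar n=2^s$ and $K_s=K(2^s)$.
> 2. For $k=2^s,2^{s-1},\dots$, as long as $k\ge\ell^6a$:
>    - For $\bar m=\bar m_0,\bar m_0/2,\dots$, as long as $\bar m\ge K_s$, run a fresh copy of FILTER on the sessions with $|E_i|>k/2$. Replace their sets by its outputs.
>    - If still $|E_i|>k/2$, set $E_i=\emptyset$.
> 3. In one slot, probe all of $E_i$. If some arm is marked, make the marked arm with the largest final average $y$ the incumbent and set $c_i=y+\tau/2$. Otherwise add $2\tau$ to $c_i$.

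**Proposition 5.1.** IMPROVE *lasts at most $\ell^{11}a/\tau^2$ visits of each session. W.h.p.:*

1. *The incumbent's mean never decreases, and it is at most $c_i$ once $c_i$ is set.*
2. *The probes and measurements of each session have total cost at most $\ell^{11}a/\tau$.*
3. *At most $4\ell^{23}\chi r^3n/a$ sessions complete the procedure with gap larger than $\alpha$.*

The proof is in Appendix B.

## 6. Regret Minimization

Define

$$N=\min\{r^3(m+n),\ rm+r^4n^2\},\qquad\alpha_\star=\sqrt{N/T}.$$

> **Algorithm 2: Online Containers for Regret Minimization (OC-RM).**
>
> Each session starts with an arbitrary incumbent. For each *phase* $\alpha=1,\frac12,\dots$ with $\alpha\ge\alpha_\star$, it runs IMPROVE$(\alpha,\eta_0)$, where $\eta_0$ is the largest power of two satisfying
> $$\eta_0^2\le\ell^{-20}\,\frac{rm}N\,\frac{\alpha_\star}\alpha.$$
> After the last phase it plays its incumbent.

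**Theorem 6.1.** *For every matrix of rank at most $r$ with $\|M\|_{\max}\vee\sigma\le L$, every $T\ge1$ and every fixed context sequence,* OC-RM *satisfies*

$$R(T)=\widetilde O\Big(L\sqrt{\min\{\,r^3(m+n),\ rm+r^4n^2\,\}\;T}\Big).$$

We compare this with the classical Bayesian lower bound of order $\sqrt{AH}$ for $A\ge2$ arms and $H\ge A$ rounds (Auer et al., 2002), which also holds with Gaussian noise. Presenting a single context gives $\Omega(L\sqrt{nT})$. Presenting the contexts in turn, with $r$ arbitrary columns and all other columns copies of one of them, gives $m$ independent $r$-armed problems and hence $\Omega(L\sqrt{rmT})$. In the latter example the row space can be revealed to the learner.

Thus, for $r\ge2$ and $T\ge rm+n$, Theorem 6.1 determines the minimax regret up to logarithmic factors in two regimes:

- it is $L\sqrt{(m+n)T}$ for every fixed rank;
- it is $L\sqrt{rmT}$ for every rank when $m\ge r^3n^2$.

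*Proof of Theorem 6.1.* The bound is trivial if $T<N$, so assume $T\ge N$. Then $h\le2T/m$. In phase $\alpha$,

$$a=\Theta\Big(\ell^{28}\,\frac Nm\,\frac\alpha{\alpha_\star}\Big).$$

We also have $\chi r^3n\le N$. Indeed, if $N=r^3(m+n)$, then $\eta_0\le1/(r\ell^{10})$ and $\chi=1$. Otherwise $\chi r^3n\le\sqrt{rm\cdot r^4n^2}\le N$.

Proposition 5.1 holds in all phases with probability at least $1-1/T$. The complement contributes $O(1)$ to the regret. On this event, the regret of a pull is at most the session's gap, plus the pull's cost if it belongs to a probe or a measurement. The costs add up to $\widetilde O(ma/\alpha)=\widetilde O(N/\alpha_\star)$ per phase.

It remains to sum the gaps. Say that a session *fails* in phase $\alpha$ if it completes the phase with gap above $\alpha$.

- A session that has not failed earlier has gap at most $2\alpha$ during phase $\alpha$. These rounds contribute $\widetilde O(m\alpha\cdot a/\alpha^2)=\widetilde O(N/\alpha_\star)$ per phase.
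- A session that first fails in phase $\alpha$ has gap at most $2\alpha$ afterwards, because gaps never increase. These sessions contribute $\widetilde O(\alpha h\cdot N/a)=\widetilde O(T\alpha_\star)$ per phase.
- A session that completes all phases without failing has gap at most $2\alpha_\star$. These rounds contribute at most $2T\alpha_\star$.

There are at most $\ell$ phases, and $N/\alpha_\star=T\alpha_\star=\sqrt{NT}$. Lemma 3.1 restores the factor $L$. ∎

## 7. Conclusion

Low rank alone gives regret $\widetilde O(\sqrt{\mathrm{poly}(r)(m+n)T})$, in whatever order the contexts arrive. With enough contexts, the minimax regret is the same, up to logarithms, as when the row space is known.

The result has three limits. Unlike the algorithm of Jedra et al., ours takes exponential time, and its logarithmic factors are large. The proof does not cover contexts chosen in response to the learner's actions. Finally, we do not claim that the power of $r$ is optimal when $m<r^3n^2$.

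## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Awerbuch, B., Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- Balogh, J., Morris, R., Samotij, W. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
- Cesa-Bianchi, N., Lugosi, G., Stoltz, G. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- Clarkson, K. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., Sidford, A. Uniform sampling for matrix approximation. ITCS, 2015.
- Duong, T., Wang, Z., Zhang, C. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.
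- Foster, D., Rakhlin, A. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- Hazan, E., Kalai, A. T., Kanade, V., Mohri, C., Sun, Y. J. Partial matrix completion. NeurIPS, 2023.
- Jain, P., Pal, S. Online low rank matrix completion. arXiv:2209.03997, 2022.
- Jedra, Y., Réveillard, W., Stojanovic, S., Proutiere, A. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024. arXiv:2402.15739.
- Kleitman, D., Winston, K. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- Kong, W., Somani, R., Song, Z., Kakade, S., Oh, S. Meta-learning for mixed linear regression. ICML, 2020.
- Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., Szepesvári, C. Context-lumpable stochastic bandits. NeurIPS, 2023.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Lu, C., Zhang, Z. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
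- Russo, D., Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- Saxton, D., Thomason, A. Hypergraph containers. *Invent. Math.*, 2015.
- Yang, J., Hu, W., Lee, J. D., Du, S. Impact of representation learning in linear bandits. ICLR, 2021.

## Appendix A. Proof of Theorem 4.1: Online Filtering

Draw the probe outcomes of all entries in advance and condition on them. We may assume that all their averages are accurate, so (3) and (4) hold.

Since $\bar m\ge K$, we have $\bar mk/\bar n\ge r\ell^8$. Hence

$$g\le2\bar mk/\bar n,\qquad b\le2g/(r\ell^8).$$

There are at most $\bar n+\bar mk/g\le2\bar n$ nonempty segments, and at most $e^{r\ell/2}$ candidates.

In Sections A.1–A.3, the words covered, eligible and live refer to the correct reference vectors $v_l^H=v_l$. These notions do not depend on the fingerprint. For $x=(j,e,\varepsilon,v)$, let $\mathcal L_x$ be the set of rows where $x$ is live, and put

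$$w_x=8(v_j-v)/\varepsilon,\qquad D_{x,i}=u_i^\top w_x.$$

Then $\|w_x\|_2^2\le256r/\tau^2$. Call $x$ *true* if $v=v_j$.

Condition on $S$ and suppose that $x$ is covered in row $i$. The four errors $\hat y^{(q)}-u_i^\top v$ are then independent, centred and $\eta_0\varepsilon$-subgaussian. If also $\varepsilon_{ij}\le8\varepsilon$, the variables $z^{(1)},z^{(2)}$ of an $\eta$-test are independent, have mean $D_{x,i}$, and have $72\eta$-subgaussian errors.

### A.1 The references cover most arms

**Lemma A.1.** *W.h.p., in each row $i$, the true candidate of scale $\varepsilon_{ij}$ is covered for all but $k\ell^{-6}$ arms $j\in E_i$.*

*Proof.* Fix a row and a scale. Go through the arms of that scale in order, revealing whether each lies in $S$. Call an arm *new* if its vector is not a combination, with coefficient norm at most $1$, of the vectors of the earlier references. Every arm that ends up uncovered is new.

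We claim that at most $r\ell$ new arms lie in $S$. Let $\Lambda$ be the running sum of $v_jv_j^\top$ over these arms, and follow the product of its nonzero eigenvalues.

- A new vector in the range of $\Lambda$ multiplies the product by $1+v_j^\top\Lambda^\dagger v_j>2$.
- A new vector outside the range multiplies it by its squared distance to the range.

There are at most $r$ steps of the second kind. Their factors multiply to the Gram determinant of linearly independent vectors of $\mathcal G$, which is at least $(rT^2)^{-2r}$. The final product is at most $(nr)^r$. So there are at most $r+r\log_2(nr^3T^4)\le r\ell$ steps.

Each new arm lies in $S$ with conditional probability $p\eta_0^2=r\ell^8/k$. By (2), there are w.h.p. at most $4k\ell^{-7}$ new arms. Sum over the scales. ∎

### A.2 Live candidates have small error

Call a row $i\in\mathcal L_x$ *fine* for $x$ if $|D_{x,i}|<\ell\eta_0$ and $\varepsilon_{ij}\le8\varepsilon$. Otherwise call it *coarse*.

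**Lemma A.2.** *W.h.p., no true candidate is eliminated, and every candidate $x$ satisfies*

$$\sum_{i\text{ coarse}}\min(D_{x,i}^2,1)\le\frac{r\ell^4}p,\qquad\sum_{i\text{ fine}}D_{x,i}^2\le\frac{12r\ell^5\sqrt{m/r}}p.\tag{5}$$

*Proof.* Condition on $S$ and the measurements $y^{(0)}$. This fixes the eligible rows of every candidate. The remaining data are independent across rows.

*Step 1: coarse rows.* Fix $x$ and $\eta$. An eligible row with $|D_{x,i}|\ge\ell\eta$ or $\varepsilon_{ij}>8\varepsilon$ triggers (E1) with probability at least $p\eta^2/2$. Hence $x$ is live in more than $2r\ell/(p\eta^2)$ such rows with probability at most $e^{-r\ell}$. Take a union bound over $x$ and $\eta$, and group the rows by the dyadic size of $|D_{x,i}|$. The first sum in (5) is then at most

$$\frac{2r\ell}p+\sum_\eta(2\ell\eta)^2\,\frac{2r\ell}{p\eta^2}\le\frac{r\ell^4}p.$$

*Step 2: a product inequality.* Let $z=D+\xi$ and $z'=D+\xi'$, where $\xi,\xi'$ are independent, centred and $\nu$-subgaussian. Let $0<\theta\le1/(4\nu^2)$. Integrate out $z'$, use $z^2/2\le D^2+\xi^2$, and apply Cauchy–Schwarz together with $\mathbb Ee^{\lambda\xi^2}\le(1-2\lambda\nu^2)^{-1/2}$. This gives

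$$\mathbb Ee^{-\theta zz'}\le e^{-\theta D^2+\theta^2\nu^2D^2}\,\mathbb Ee^{-\theta D\xi+\theta^2\nu^2\xi^2}\le e^{-\theta D^2/2+2\theta^2\nu^4}.\tag{6}$$

When $D=0$, the same bound holds for $\mathbb Ee^{\theta zz'}$.

*Step 3: fine rows.* For each eligible row with $\varepsilon_{ij}\le8\varepsilon$, let $Y_i=z^{(1)}z^{(2)}/\eta_0^2$ if $j$ is $\eta_0$-tested there, and let $Y_i=0$ otherwise. Put $Q_i=\min(D_{x,i}^2/\eta_0^2,\ell^2)$. We use (6) with $\nu=72$, and the inequality $e^{y-x}-1\le2y-x/2$ for $x,y\in[0,1]$. For a universal $C$,

$$\mathbb Ee^{-\theta Y_i}\le\exp\big(p\eta_0^2(C\theta^2-\theta Q_i/4)\big).$$

Moreover $p\eta_0^2g\theta^2\le8r$, since $\bar m\le4m$ and $\bar n\ge r$. Apply Ville's maximal inequality and a union bound over candidates. W.h.p., every initial part of these rows satisfies

$$\frac{p\eta_0^2\theta}4\sum_iQ_i\le\theta\sum_iY_i+8Cr+r\ell.$$

At the last row of $\mathcal L_x$, rule (E2) gives $\theta\sum_iY_i\le r\ell$. The right side is then at most $3r\ell$, which proves the second bound in (5).

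*Step 4: true candidates.* There are polynomially many true candidates, so w.h.p. all their values $\hat y^{(0)}$ are accurate to $\varepsilon$. Eligibility then implies $M_{ij}\ge c_i-6\varepsilon$, and (3) gives $\varepsilon_{ij}\le8\varepsilon$. Since $D_{x,i}=0$, w.h.p. (E1) never applies. By (6) with the opposite sign and Ville's inequality, (E2) applies with probability at most $e^{8Cr-r\ell}$. ∎

### A.3 One hypothesis gives good containers

**Lemma A.3.** *W.h.p. there are a hypothesis $H^\star$ and a set of at most $K\ell^{-6}$* dirty *rows, both independent of the audit choices, such that:*

1. *$B_i(H^\star)$ contains every marked arm of each row that is not dirty;*
2. *$\sum_i|B_i(H^\star)|\lesssim\bar mk\ell^{-6}$.*

*Proof.* *Step 1: the fingerprint.* Use the correct reference vectors and start with $A_i=I/r$. While some candidate $x$ has

$$\sum_{i\in\mathcal L_x}\min\big(\|w_x\|^2_{A_i^{-1}},1\big)\ge b,\tag{7}$$

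append $(x,v_j)$ to the fingerprint and add $w_xw_x^\top$ to $A_i$ for all $i\in\mathcal L_x$.

Each step increases $\sum_i\log\det(rA_i)$ by at least $b/2$. During the first $4\bar mr\ell$ steps, each summand stays in $[0,r\ell]$. The process therefore stops within $2\bar mr\ell/b\le F$ steps, and it defines $H^\star\in\mathcal H$.

The choice of $H^\star$ uses the whole input. Once it is chosen, the online rule of Section 4.3 computes exactly the final matrices $A_i$.

*Step 2: unflagged candidates.* Suppose that $x$ is live and unflagged in row $i$. Its $b$ buckets were built from disjoint subsets of $\mathcal L_x$. Since (7) fails at the end, the terms of (7) sum to less than $1$ over the rows of some bucket $W$. None of these terms is truncated, so

$$\|w_x\|^2_{A_i^{-1}}\le w_x^\top Ww_x\le\frac{\tau^2\|w_x\|_2^2}{256r}+1\le2.\tag{8}$$

Each flag at least doubles the determinant of a bucket. The eigenvalues of a bucket stay between $\tau^2/(256r)$ and $1+r\bar m$. Hence each candidate is flagged in at most $br\ell$ rows.

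*Step 3: crowded and dirty rows.* A candidate is live in at most $g$ rows. So at most $Fg/(r^2\ell^{16})\le4\bar m\ell^{-7}$ rows are crowded.

Call a row dirty if it is not crowded and $\sum D_{x,i}^2>1$, summed over the fingerprint pairs live in that row. In a dirty row, either the coarse terms or the fine terms of $\sum\min(D_{x,i}^2,1)$ total at least $1/2$.

By (5), the first case occurs in at most $2Fr\ell^4/p$ rows. The second occurs in at most $24Fr\ell^5\sqrt{m/r}/p$ rows. If $\eta_0\le1/(r\ell^{10})$, the second case cannot occur, because the fine terms total at most $r^2\ell^{16}(\ell\eta_0)^2\le\ell^{-2}$. The number of dirty rows is therefore at most

$$52\,\ell^{14}\chi r^3\bar n/a\le K\ell^{-6}.$$

*Step 4: accuracy.* Consider a row that is neither crowded nor dirty. There $\|u_i\|^2_{A_i}\le2$. By (8) and Cauchy–Schwarz, every selected candidate has $|D_{x,i}|\le2$, that is, $|u_i^\top v-M_{ij}|\le\varepsilon/4$.

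Neither the fingerprint nor the selection depends on the measurements $y^{(3)}$, and only polynomially many selections are made. Thus, w.h.p., all of them satisfy

$$|\hat y^{(3)}-M_{ij}|<\varepsilon/2.\tag{9}$$

A discarded arm then has $M_{ij}<c_i+\tau$, so by (4) it is not marked. Crowded rows discard nothing. This proves the first claim.

*Step 5: size.* In a row that is neither crowded nor dirty, take an arm $j$ that is not high, and let $\varepsilon=\varepsilon_{ij}$. By (3),

$$c_i-4\varepsilon\le M_{ij}\le c_i+\tau-\varepsilon.$$

Suppose that its true candidate at this scale is covered. Then it is eligible, because its $\hat y^{(0)}$ is accurate to $\varepsilon$, and it is live by Lemma A.2. If it is also unflagged, some candidate is selected at this scale, and (9) shows that $j$ is discarded.

Every kept arm is therefore high, or has an uncovered or flagged true candidate, or lies in a crowded or dirty row. In this order, the counts give

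$$\sum_i|B_i(H^\star)|\le(\ell\bar m+\ell^5K)+\bar mk\ell^{-6}+2\bar n\ell\cdot br\ell+k(4\bar m\ell^{-7}+K\ell^{-6}).$$

This is $O(\bar mk\ell^{-6})$, since $K\le\bar m$ and $k\ge\ell^{14}$. ∎

### A.4 Completing the proof

*Pulls and cost.* W.h.p. each row has at most $2a\eta_0^2$ references, $2a\eta^2$ tests for each $\eta$, and $2a$ audits. By (3), a probe uses $O(\ell/\tau^2)$ pulls and costs $O(\ell/\tau)$. An $\eta$-measurement uses at most $(\eta\tau)^{-2}$ pulls and costs at most $4/(\eta^2\tau)$. Summing proves claim 1.

*Number of hypotheses.* W.h.p. $|S|\le2p\eta_0^2\bar n\le F$. Hence $\log|\mathcal H|\le2Fr\ell\le pK$. Also $pK\ge\ell$.

*Weights.* Condition on everything except the audit choices. All containers and $H^\star$ are then fixed. Let $\nu_i$ be the number of catches in row $i$.

Each catch is kept by less than an $\ell^{-5}$ fraction of the weight. The weighted average of $|B_i(H)|$ is at least $\ell^{-5}|E_i'|$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we find that row $i$ multiplies the total weight by at most

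$$1+\ell^{-5}\nu_i-\frac{\gamma\ell^{-5}}{2k}|E_i'|.$$

Let $P$ be the number of times the weight of $H^\star$ is doubled. Comparing its final weight with the total gives

$$P\log2+\frac{\gamma\ell^{-5}}{2k}\sum_i|E_i'|\le\log|\mathcal H|+\frac\gamma k\sum_i|B_i(H^\star)|+\ell^{-5}\sum_i\nu_i.\tag{10}$$

By Lemma A.3, the first two terms on the right are $O(pK)$.

Let $Z$ count the rows that are not dirty and in which FILTER discards a marked arm. In each of them, the weight of $H^\star$ is doubled with conditional probability at least $p$. Marked arms are high, so at most $\ell(Z+K\ell^{-6})+\ell^5K$ marked arms are discarded in total. By (2), w.h.p.,

$$P\ge pZ/2-\ell,\qquad\sum_i\nu_i\le2p\big(\ell Z+\ell^{-5}K+\ell^5K\big)+\ell.$$

Substituting in (10) yields

$$\frac{pZ}4+\frac{\gamma\ell^{-5}}{2k}\sum_i|E_i'|\lesssim pK.$$

Thus $Z\lesssim K$, and adding the dirty rows proves claim 3. Also $\sum_i|E_i'|\lesssim\bar mk/\ell$, which proves claim 2. ∎

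## Appendix B. Proofs of Results from Sections 3 and 5

### B.1 Proof of Lemma 3.1

The learner divides each reward by $2L$ and adds independent $\mathcal N(0,1/2)$ noise. The means are now bounded by $1/2$, and the noise is $1$-subgaussian.

Choose a basis of maximal volume among the columns of $M$, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every column is a combination of these columns with coefficients in $[-1,1]$. Hence $M_{ij}=u_i^\top v_j$ with $\|u_i\|_\infty\le1/2$ and $\|v_j\|_\infty\le1$.

Round each $v_j$ to $\mathcal G$. This changes each mean by at most $1/(2T^2)$. Because of the added Gaussian noise, the two laws of the whole interaction have relative entropy at most $T^{-3}$. By Pinsker's inequality, the expected regret of any algorithm changes by $O(1)$. ∎

### B.2 Proof of Proposition 5.1

*Step 1: each call has a fixed input.* Slots have fixed lengths. The context sequence therefore determines which session and slot own each round, and the order in which sessions complete each slot.

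Fix a call to FILTER, and condition on the permutation and on the coins and noise of all earlier slots. This fixes the participating sessions that complete the call, their order, their sets and their thresholds. The coins and noise of the call itself are independent of this conditioning. Pulls in one row use no data from other rows, so it does not matter that sessions overlap in time. Hence Theorem 4.1 applies whenever its numerical hypotheses hold.

*Step 2: thresholds.* Assume that all averages are accurate. Initially $c_i$ exceeds the incumbent's mean by an amount in $[0,\tau]$. Each level either resets this difference to a value in $[0,\tau]$ or increases it by $2\tau$. The difference thus stays in $[0,\ell\tau]\subseteq[0,\alpha]$, and $c_i\in[-1,2]$. By (4), a new incumbent is better than the old one. This proves claim 1.

Each level increases $c_i$ by at least $2\tau$, and the new value is at least the mean of every arm marked in the level's last slot. So if a session loses no target at level $s$, then from the end of that level onwards,

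$$c_i\ge\max_{j\in J_s}M_{ij}.\tag{11}$$

*Step 3: few arms beat a random subset.* Let $s'<s$. Given $J_s$, the set $J_{s'}$ is a uniform subset of it with density at least $2^{s'-s}$. It misses the $t$ best arms of $J_s$ in a given row with probability at most $\exp(-t2^{s'-s})$. W.h.p., for all rows and all $s'<s$,

$$\Big|\Big\{j\in J_s:\ M_{ij}>\max_{j'\in J_{s'}}M_{ij'}\Big\}\Big|\le\frac\ell2\,2^{s-s'}.\tag{12}$$

*Step 4: counting losses.* We show by induction that at most $\ell^2K_s$ sessions lose a target at level $s$. Nothing is discarded at level $0$.

Consider level $s\ge1$. By (11) and (12), a session with no earlier loss has at most $\ell$ high arms. A session whose first loss was at level $s'<s$ satisfies (11) for level $s'-1$, so it has at most $\ell2^{s-s'}$ high arms. Since $K_{s'}2^{s-s'}=K_s$, every call at level $s$ satisfies

$$\sum_i(t_i-\ell)_+\le\sum_{s'<s}\ell^2K_{s'}\cdot\ell2^{s-s'}\le\ell^4K_s.$$

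For each $k$, the first call has at most $\bar m_0$ rows, and claim 2 of Theorem 4.1 supplies the bound on the number of rows for each following call. Each call loses targets in $O(K_s)$ sessions. When the loop over $\bar m$ ends, at most $K_s$ sessions have their sets emptied. A level has $O(\log(2m)\log(2n))$ calls, so the total is at most $\ell^2K_s$. This completes the induction.

A session that completes the procedure without losing a target satisfies (11) with $J_s=[n]$. By Step 2, its gap is at most $\alpha$. The number of other sessions is at most $\sum_s\ell^2K_s\le4\ell^{23}\chi r^3n/a$, which proves claim 3.

*Step 5: length and cost.* The last slot of a level probes fewer than $\ell^6a$ arms. Together with claim 1 of Theorem 4.1, this shows that the work of every slot fits in $\ell^8a/\tau^2$ visits and costs at most $\ell^8a/\tau$. There are at most $\ell^3$ slots. This gives the stated length and claim 2. ∎
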